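# A Short Proof of Strong Convergence for a Hybrid Extragradient Viscosity Method with Infinitely Many Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Jaiboon and Kumam. Their method approximates a common solution, assumed to exist, of a monotone equilibrium problem, an inverse-strongly monotone variational inequality, and countably many nonexpansive fixed point problems in a Hilbert space. As printed, the theorem requires the step sizes both to stay away from zero and to tend to zero. We prove it with the second requirement deleted, with positive weights in the $W$-mappings, and with a sign corrected in the description of the limit. Vanishing step sizes are also covered if the viscosity parameters vanish faster, and an example shows that this proviso cannot be omitted. The proof needs no preliminary boundedness step, no asymptotic regularity, and no limit of the $W$-mappings. One elementary lemma handles all three kinds of constraints.

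## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The metric projection $P_C$ is characterized by

$$u=P_Cx\iff u\in C\ \text{ and }\ \langle x-u,u-p\rangle\ge0\quad\forall p\in C.\tag{1.1}$$

We use the following terminology.

(1) A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. The fixed point set of $T$ is written $\operatorname{Fix}(T)$.

(2) For $B:C\to H$, put $VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \forall y\in C\}$. Given $\beta>0$, we call $B$ *$\beta$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. Such a mapping is monotone and $1/\beta$-Lipschitz.

(3) A bounded linear operator $A$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ on $H$. Self-adjointness is not assumed.

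(4) For $F:C\times C\to\mathbb R$, put $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$.

To find a point of $VI(C,B)$, Korpelevich [1] used the extragradient iteration

$$y_n=P_C(x_n-\lambda Bx_n),\qquad x_{n+1}=P_C(x_n-\lambda By_n).\tag{1.2}$$

To select a particular fixed point of a nonexpansive mapping $T$, Marino and Xu [2] extended the viscosity method of Moudafi [3] to

$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Tx_n,\tag{1.3}$$

where $f$ is a contraction and $A$ is strongly positive. Infinitely many mappings can be brought into such a scheme as follows.

**Definition 1.1** (see [4]). Given nonexpansive mappings $T_j:C\to C$ and weights $\mu_j\in(0,1)$, the *$W$-mapping* $W_n$ is defined by

$$U_{n,n+1}=I,\qquad U_{n,j}=\mu_jT_jU_{n,j+1}+(1-\mu_j)I\quad(j=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.4}$$

Jaiboon and Kumam [5] combined these constructions with an equilibrium step:

$$\begin{gathered}
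u_n\in C,\qquad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nBu_n),\qquad v_n=P_C(u_n-\lambda_nBy_n),\\
k_n=\alpha_nu_n+(1-\alpha_n)v_n,\\
x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)W_nk_n.
\end{gathered}\tag{1.5}$$

They take $\epsilon_n,\alpha_n,\beta_n\in(0,1)$, $r_n>0$ and $\mu_j\le b<1$, and impose the following conditions:

- (C1) $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C4) $\liminf r_n>0$ and $r_{n+1}-r_n\to0$;
- (C5) $\tau<\lambda_n/\beta<1-\delta$ for some $\tau,\delta\in(0,1)$;
- (C6) $\lambda_n\to0$.

Under the assumptions on the data repeated in Theorem 3.1 below, [5, Theorem 3.1] asserts that $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $z=P_\Theta(I-A+\gamma f)(z)$, where

$$\Theta=\bigcap_{j=1}^\infty\operatorname{Fix}(T_j)\cap EP(F)\cap VI(C,B).$$

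*Remark 1.2.* That statement needs three corrections.

(a) Conditions (C5) and (C6) contradict each other, so the printed theorem is vacuous. We delete (C6). Deleting the lower bound in (C5) instead gives a false statement (Example 3.3).

(b) The weights must be positive, as the proof in [5] assumes after its formula (3.29). If $\mu_1=0$, for instance, then $W_n=I$ and the scheme ignores every $T_j$.

(c) By (1.1), the equation for $z$ means that $z\in\Theta$ and

$$\langle(A-\gamma f)z,x-z\rangle\ge0\quad\forall x\in\Theta.\tag{1.6}$$

The sign is reversed in [5, (3.1)], although the correct one is used in [5, (3.65)].

The proof in [5] runs through some seventy displayed formulas. It relies on a series of quoted results, among them Suzuki's lemma [6], which yields $x_{n+1}-x_n\to0$, and the theory of the limit mapping $\lim W_n$.

Shorter techniques are known for related schemes. Maingé [7, 8] examined the indices at which the distance to the expected limit increases. Aoyama and Kimura [9] reduced hybrid steepest descent for nonexpansive mappings to Halpern's iteration. General theorems for sequences of quasinonexpansive mappings appear in [10, 11].

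The closest and shortest direct arguments we know are those of Sulaver [12, Theorem 4.3] and [13, Theorem 3.1]. The first treats $W$-mappings by a descent inequality. The second compares the descent with the viscosity parameter and allows vanishing resolvent parameters. Both concern the outer step with $A=I$, $\gamma=1$ and $\beta_n=0$, and neither includes the step (1.2).

In this paper we prove the corrected theorem from first principles, under weaker conditions on the parameters. We share several ingredients with these works, as detailed in Remark 3.4, but remove three stages found in each of the proofs in [5, 12, 13].

1. Boundedness of $\{x_n\}$ is not proved beforehand. The single inequality (3.10) supplies the boundedness we need, the smallness of the residuals, and the final contradiction.
2. The difference $x_{n+1}-x_n$ is never shown to vanish, even along a subsequence. We expand the outer step around $W_nk_n$, which also makes a norm estimate for $(1-\beta_n)I-\epsilon_nA$ unnecessary.
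3. The constraints need no separate theories. Lemma 2.1 gives closedness, convexity and the identification of weak limits for all of them, in place of properties of resolvents and Opial's condition or a separate demiclosedness principle.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Besides (1.1) and the contraction principle, we use only basic facts about weak convergence: bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. Expanding the squares gives

$$2\langle x-u,u-p\rangle=\|x-p\|^2-\|u-p\|^2-\|x-u\|^2,\tag{2.1}$$

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

The usual conditions on a bifunction $F:C\times C\to\mathbb R$ are that, for all $x,y,p\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tp+(1-t)x,y)\le F(x,y)$;
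- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions the first line of (1.5) has exactly one solution $u_n$ for each $x_n\in H$ and $r_n>0$ [14, 15]. This shows that the scheme can be run. Our proof does not use it, since it applies to any sequences satisfying (1.5).

The first lemma is Minty's classical argument [16], in its form for bifunctions [14].

**Lemma 2.1.** *Let $\phi:C\times C\to\mathbb R$ satisfy (A1)–(A4). Then $EP(\phi)$ is closed and convex. If $p_n\in C$, $p_n\rightharpoonup q$, and $\liminf\phi(p_n,y)\ge0$ for every $y\in C$, then $q\in EP(\phi)$.*

*Proof.* The set $M=\{q\in C:\phi(y,q)\le0\ \forall y\in C\}$ is closed and convex by (A4), and contains $EP(\phi)$ by (A2). Conversely, let $q\in M$, $y\in C$ and $y_t=ty+(1-t)q$ with $0<t<1$. Then

$$0=\phi(y_t,y_t)\le t\phi(y_t,y)+(1-t)\phi(y_t,q)\le t\phi(y_t,y),$$

so (A3) gives $\phi(q,y)\ge0$. Thus $M=EP(\phi)$.

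In the second assertion, $q\in C$, and $\phi(y,\cdot)$ is weakly lower semicontinuous because its sublevel sets are closed and convex. Hence $\phi(y,q)\le\liminf\phi(y,p_n)\le\liminf(-\phi(p_n,y))\le0$, that is, $q\in M$. □

If $S:C\to H$ is monotone and continuous, then $\phi_S(x,y)=\langle Sx,y-x\rangle$ satisfies (A1)–(A4). This applies to $S=B$. Following Browder [17], we also apply it to $S=I-T_j$, which is monotone by the Cauchy–Schwarz inequality. We have

$$EP(\phi_B)=VI(C,B),\qquad EP(\phi_{I-T_j})=\operatorname{Fix}(T_j),\tag{2.3}$$

the second because $\phi_{I-T_j}(x,T_jx)=-\|x-T_jx\|^2$.

**Lemma 2.2** (standard; see [9, Lemma 2.4]). *Let $\Theta\subset H$ be nonempty, closed and convex. Let $G:H\to H$ be $L$-Lipschitz and satisfy $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ with $\eta>0$. Then exactly one $z\in\Theta$ satisfies $\langle Gz,x-z\rangle\ge0$ for all $x\in\Theta$, and it is the unique fixed point of $P_\Theta(I-G)$.*

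*Proof.* By (1.1), for every $s>0$ the solutions are exactly the fixed points of $P_\Theta(I-sG)$. For small $s$ this mapping is a contraction, because

$$\|(I-sG)x-(I-sG)y\|^2\le(1-2s\eta+s^2L^2)\|x-y\|^2.\qquad\square$$

## 3. Main Results

**Theorem 3.1.** *Let $F:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $B:C\to H$ be $\beta$-inverse-strongly monotone, and let $T_1,T_2,\ldots:C\to C$ be nonexpansive, with $\Theta\ne\emptyset$. Let $f:H\to H$ be an $\alpha$-contraction, let $A$ be a strongly positive bounded linear operator with coefficient $\overline\gamma$, and let $0<\gamma<\overline\gamma/\alpha$. Suppose that $x_1\in H$ and that (1.4) and (1.5) hold, where $\mu_j\in(0,1)$, $\alpha_n,\beta_n\in[0,1)$ and $\epsilon_n,r_n,\lambda_n>0$ satisfy:*

- (i) *$\epsilon_n\to0$ and $\sum\epsilon_n=\infty$;*
- (ii) *$\limsup\alpha_n<1$ and $\limsup\beta_n<1$;*
- (iii) *$\lambda_n\le(1-\delta)\beta$ for some $\delta\in(0,1)$ and all $n$;*
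- (iv) *$\epsilon_n/\lambda_n\to0$ and $\epsilon_n/r_n^2\to0$.*

*Then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{k_n\}$ converge strongly to the unique solution $z\in\Theta$ of (1.6). Equivalently, $z=P_\Theta(I-A+\gamma f)(z)$.*

*Proof.* By Lemma 2.1 and (2.3), $\Theta$ is closed and convex. Lemma 2.2 applies with

$$G=A-\gamma f,\qquad\eta=\overline\gamma-\gamma\alpha,\qquad L=\|A\|+\gamma\alpha,$$

and provides $z$. Put $w_{n,j}=U_{n,j}k_n\in C$ and $w_n=w_{n,1}=W_nk_n$, and define

$$a_n=\|x_n-z\|^2,\qquad D_n(p)=a_n-\|p-z\|^2,\qquad d_n=D_n(w_n).$$

Thus $D_n(p)$ measures how much closer to $z$ the point $p$ is than $x_n$. Since $z\in VI(C,B)$, we also have

$$h_n:=\langle By_n,y_n-z\rangle\ge\langle By_n-Bz,y_n-z\rangle\ge\beta\|By_n-Bz\|^2.\tag{3.1}$$

The rest of the argument has three steps.

*Step 1.* We show that, with $R_n=\|u_n-y_n\|^2+\|y_n-v_n\|^2$ and $1\le j\le n$,

$$D_n(u_n)\ge\|x_n-u_n\|^2,\tag{3.2}$$

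$$D_n(v_n)\ge D_n(u_n)+\delta R_n+2\lambda_nh_n,\tag{3.3}$$

$$D_n(k_n)\ge\alpha_nD_n(u_n)+(1-\alpha_n)D_n(v_n),\tag{3.4}$$

$$D_n(w_{n,j})\ge\mu_jD_n(w_{n,j+1})+(1-\mu_j)D_n(k_n)+\mu_j(1-\mu_j)\|T_jw_{n,j+1}-k_n\|^2.\tag{3.5}$$

Take $y=z$ in (1.5). Since $F(u_n,z)\le-F(z,u_n)\le0$, we get $\langle x_n-u_n,u_n-z\rangle\ge0$. By (2.1), this is (3.2).

Next apply (1.1) to $v_n$ with $p=z$, and to $y_n$ with $p=v_n$. By (2.1),

$$\begin{aligned}
\|u_n-z\|^2-\|v_n-z\|^2-\|u_n-v_n\|^2&\ge2\lambda_n\langle By_n,v_n-z\rangle,\\
\|u_n-v_n\|^2-R_n&\ge2\lambda_n\langle Bu_n,y_n-v_n\rangle.
\end{aligned}$$

Their sum is

$$D_n(v_n)-D_n(u_n)-R_n\ge2\lambda_nh_n+2\lambda_n\langle Bu_n-By_n,y_n-v_n\rangle.$$

The last term is at least $-2(\lambda_n/\beta)\|u_n-y_n\|\|y_n-v_n\|\ge-(1-\delta)R_n$. This proves (3.3).

Finally, (3.4) and (3.5) follow from (2.2), using $\|T_jp-z\|\le\|p-z\|$ for (3.5).

Read (3.2)–(3.5) in order, taking $j=n,\dots,1$ and recalling that $w_{n,n+1}=k_n$. This shows that *every term in these four inequalities is nonnegative*. In particular, $d_n\ge0$.

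*Step 2.* We show that if $d_n=O(\epsilon_n)$ and $w_n\rightharpoonup q$ along an infinite set $J\subset\mathbb N$, then $q\in\Theta$.

In this step, $n\to\infty$ in $J$ while $j$ stays fixed. Read the four inequalities in the opposite order, starting from $D_n(w_{n,1})=d_n$. Induction on $j$ in (3.5) shows that $D_n(k_n)$, $D_n(w_{n,j+1})$ and $\|T_jw_{n,j+1}-k_n\|^2$ are $O(\epsilon_n)$, with constants depending on $j$. By (3.4) and (ii), so is $D_n(v_n)$. By (3.3) and (3.2), so are $R_n$, $\lambda_nh_n$ and $\|x_n-u_n\|^2$.

Now $k_n-v_n=\alpha_n(u_n-v_n)$ and $w_{n,j}-k_n=\mu_j(T_jw_{n,j+1}-k_n)$. Hence the difference of any two of

$$x_n,\quad u_n,\quad y_n,\quad v_n,\quad k_n,\quad w_n,\quad w_{n,j+1},\quad T_jw_{n,j+1}$$

tends to zero in norm, and all of them converge weakly to $q$. Moreover, (iv) gives $(x_n-u_n)/r_n\to0$ and $h_n\to0$, and then (3.1) gives $By_n\to Bz$. Therefore, for every $y\in C$,

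$$\begin{aligned}
F(u_n,y)&\ge\langle y-u_n,(x_n-u_n)/r_n\rangle\longrightarrow0,\\
\phi_B(y_n,y)&=\langle By_n,y-z\rangle-h_n\longrightarrow\langle Bz,y-z\rangle\ge0,\\
\phi_{I-T_j}(w_{n,j+1},y)&=\langle w_{n,j+1}-T_jw_{n,j+1},\,y-w_{n,j+1}\rangle\longrightarrow0.
\end{aligned}\tag{3.6}$$

As $j$ is arbitrary, Lemma 2.1 and (2.3) give $q\in\Theta$.

*Step 3.* We show that, for every $\rho>0$,

$$a_{n+1}-\rho\le(1-\eta\epsilon_n)(a_n-\rho)\quad\text{for all large }n.\tag{3.7}$$

Let $c=\inf_n(1-\beta_n)>0$ and $g_n=Aw_n-\gamma f(x_n)$. The last line of (1.5) reads

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\Big(w_n-\frac{\epsilon_n}{1-\beta_n}g_n\Big).$$

Since $\|w_n-z\|^2=a_n-d_n\le a_n$, convexity of the squared norm gives

$$a_{n+1}\le a_n-cd_n-2\epsilon_n\langle g_n,w_n-z\rangle+\epsilon_n^2\|g_n\|^2/c.\tag{3.8}$$

From $g_n=A(w_n-z)-\gamma(f(x_n)-f(z))+Gz$ we obtain

$$\begin{aligned}
\langle g_n,w_n-z\rangle&\ge\overline\gamma(a_n-d_n)-\gamma\alpha a_n+\langle Gz,w_n-z\rangle,\\
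\|g_n\|^2/c&\le\big(L\sqrt{a_n}+\|Gz\|\big)^2/c\le K(1+a_n),
\end{aligned}\tag{3.9}$$

where $K=(L^2+\|Gz\|^2)/c$.

Suppose that (3.7) is false. Then $a_{n+1}-a_n>\eta\epsilon_n(\rho-a_n)$ for all $n$ in an infinite set $J$. Combining this with (3.8) and (3.9), and dividing by $\epsilon_n$, we find that

$$(\eta\rho-K\epsilon_n)+(\eta-K\epsilon_n)a_n+(c-2\overline\gamma\epsilon_n)\frac{d_n}{\epsilon_n}<2\langle Gz,z-w_n\rangle\qquad(n\in J).$$

Each expression in parentheses is eventually at least half of its positive limit. So, for all large $n\in J$,

$$\eta\rho+\eta a_n+c\,\frac{d_n}{\epsilon_n}\le4\langle Gz,z-w_n\rangle\le4\|Gz\|\sqrt{a_n}.\tag{3.10}$$

Comparing the two ends gives first $\sqrt{a_n}\le4\|Gz\|/\eta$, and then $d_n=O(\epsilon_n)$ along $J$. In particular $\{w_n\}_{n\in J}$ is bounded, and after shrinking $J$ we may assume that $w_n\rightharpoonup q$ along $J$. By Step 2, $q\in\Theta$. But then (3.10) and (1.6) yield

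$$0<\eta\rho\le4\langle Gz,z-q\rangle\le0.$$

This contradiction proves (3.7).

To finish, choose $N$ so that (3.7) and $\eta\epsilon_n<1$ hold for $n\ge N$. By (i),

$$a_{n+1}-\rho\le(a_N-\rho)\prod_{i=N}^n(1-\eta\epsilon_i)\longrightarrow0.$$

Since $\rho>0$ is arbitrary, $a_n\to0$. By Step 1, each of $\|u_n-z\|^2$, $\|k_n-z\|^2$ and $\delta\|u_n-y_n\|^2$ is at most $a_n$. Hence all four sequences converge strongly to $z$. □

**Corollary 3.2** ([5, Theorem 3.1], corrected as in Remark 1.2). *Let $F$, $B$, $\{T_j\}$, $f$, $A$ and $\gamma$ be as in Theorem 3.1, with $\Theta\neq\emptyset$. Let $0<\mu_j\le b<1$, $\epsilon_n,\alpha_n,\beta_n\in(0,1)$ and $r_n>0$, and assume (C1)–(C5). Then, for every $x_1\in C$, the sequences $\{x_n\}$ and $\{u_n\}$ of (1.5) converge strongly to $z=P_\Theta(I-A+\gamma f)(z)$, the unique solution of (1.6) in $\Theta$.*

*Proof.* Conditions (i)–(iii) are immediate. Condition (iv) holds because $\epsilon_n\to0$, $\lambda_n>\tau\beta$ and $\liminf r_n>0$. □

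Thus the hypotheses $\sum\alpha_n=\infty$, $\liminf\beta_n>0$, $r_{n+1}-r_n\to0$ and $\sup_j\mu_j<1$ are superfluous. Theorem 3.1 also allows $\lambda_n\to0$ when $\epsilon_n/\lambda_n\to0$. The next example shows that this ratio condition cannot be dropped.

**Example 3.3.** Take $H=C=\mathbb R$, $F=0$, $A=B=T_j=I$, $f\equiv1$, $\alpha=1/2$ and $\beta=\gamma=\overline\gamma=1$. Then $\Theta=\{0\}$. Let

$$\epsilon_n=\alpha_n=\lambda_n=\frac1{n+2},\qquad\beta_n=\mu_n=\frac12,\qquad r_n=1,\qquad x_1=1.$$

All of (C1)–(C6) hold except the lower bound in (C5). The scheme reduces to

$$x_{n+1}=\epsilon_n+\big(1-\epsilon_n-(\tfrac12-\epsilon_n)\theta_n\big)x_n,\qquad\theta_n=(1-\alpha_n)\lambda_n(1-\lambda_n)\in[0,\epsilon_n].$$

If $x_n\ge1/2$, then $x_{n+1}\ge\epsilon_n+(1-2\epsilon_n)/2=1/2$. Hence $\{x_n\}$ does not converge to $0$.

*Remark 3.4.* Several ingredients of the proof are known.

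- Estimate (3.3) goes back to Korpelevich [1]. Its derivation from two projection inequalities follows the familiar one in [18].
- Inequality (3.5), and the observation that arbitrary weights in $(0,1)$ suffice, appear in essentially this form in [12, Section 3].
- Looking only at indices where a desired decrease fails is Maingé's idea [7]. Dividing the descent by $\epsilon_n$ occurs in [13, Lemma 2.2] and in earlier work on split problems, such as [19].
- Ratio conditions like (iv), the use of a term like $h_n$, and examples like Example 3.3 are given for resolvent parameters in [13].
- The closing product argument is the usual proof of Xu's lemma [20].

Our contribution is the shorter route through these ingredients. Estimates (3.8)–(3.10) treat the general outer step without prior boundedness, and (3.6) treats all the constraints at once.

## 4. Application to an Optimization Problem

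Let $\psi:C\to\mathbb R$ be convex and lower semicontinuous, and suppose that its set $\Omega$ of minimizers over $C$ is nonempty. For a contraction $f:H\to H$ and $x_1\in H$, consider

$$\begin{gathered}
u_n\in C,\qquad\psi(y)-\psi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
x_{n+1}=\epsilon_nf(x_n)+\beta_nx_n+(1-\beta_n-\epsilon_n)u_n.
\end{gathered}\tag{4.1}$$

**Corollary 4.1.** *Let $\epsilon_n,r_n>0$ and $\beta_n\in[0,1)$ satisfy $\epsilon_n\to0$, $\sum\epsilon_n=\infty$, $\liminf r_n>0$ and $\limsup\beta_n<1$. Then the sequences in (4.1) converge strongly to the minimizer $z=P_\Omega f(z)$. For $f=0$, this is the minimizer of least norm.*

*Proof.* The bifunction $F(x,y)=\psi(y)-\psi(x)$ satisfies (A1)–(A4), and $EP(F)=\Omega$. Apply Theorem 3.1 with $B=0$, $A=T_j=I$, $\beta=\gamma=\overline\gamma=1$, $\alpha_n=0$ and $\lambda_n=\mu_n=1/2$. □
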